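# NONCONVERGENT RUNS OF THE DFP METHOD WITH LEAST SQUARES MULTIPLIERS ON GENERIC CONVEX PROBLEMS WITH TWO LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

An augmented Lagrangian method is considered in which each DFP step is preceded by a least squares update of the multipliers, without safeguards. Fix any penalty parameter and two independent linear equality constraints. For a generic smooth, uniformly convex objective, the method has runs that start arbitrarily near the solution and circle a closed curve forever. This holds with unit steps and with exact line searches. The starting matrices are ill conditioned, but under a sign condition, satisfied by an explicit quartic, the failure occurs on an open set of starting data. By contrast, the BFGS version with exact line searches converges from all starting data if the Hessian is bounded and the penalty parameter is large.

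**TABLE OF CONTENTS**

1. Introduction
2. Discussion of nonconvergence near the solution
3. Discussion of two globally convergent cases
4. Conclusions
5. References
6. Appendix

## 1. INTRODUCTION

The problem considered is

minimize $f(x)$
under the constraint $g(x)=0$,

where $x\in\mathbb R^n$, $f\in C^\infty$, $f_{xx}\ge\mu I$ with $\mu>0$, and $g$ is affine with an $m\times n$ Jacobian $A$ of rank $m$. The solution and its multiplier are called $\bar x$ and $\bar u$. Gradients are columns. For $c>0$ put

$$F(x,u)=f(x)+u^Tg(x)+\tfrac c2|g(x)|^2 .$$

Glad (1975) studied algorithms that alternate between updating $u$ and taking one Davidon-Fletcher-Powell (DFP) step on $F(\cdot,u)$. His formula (I) is the least squares update

$$h(x)=-(AA^T)^{-1}Af_x(x).$$

He proved linear convergence with unit steps when $c$ is large, the starting point is near $\bar x$, and the starting matrix is near $F_{xx}(\bar x,\bar u)$. The local theory was developed further by Tapia (1977), Glad (1979), and Fontecilla, Steihaug and Tapia (1987). For global convergence Glad added safeguards that reject multiplier updates and increase $c$.

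It is natural to ask whether the accurate starting matrix and the safeguards can both be omitted on a problem as simple as the one above. There are reasons to expect so. For fixed $u$, DFP with exact line searches converges from every point and every positive definite matrix (Powell (1971)), and it generates the same points as BFGS (Dixon (1972)). Updating $u$ only changes a linear term of $F$, whose relative effect tends to zero as $c\to\infty$.

The answer is nevertheless negative. For $m=2$ and any $c$, nonconvergent runs exist arbitrarily near $\bar x$ unless one particular function of the derivatives of $f$ at $\bar x$ vanishes. An example is

$$\text{minimize }\ 2x_1^2+x_2^2+x_3^2+(x_1+x_2)^4\quad\text{under the constraints }x_1=x_2=0 .$$

The closest earlier results concern unconstrained problems. Powell (1986) showed that DFP with unit steps can be very slow to correct a large eigenvalue. Liu, Wang, Wen, Yuan and Zhang (2026) constructed uniformly convex functions on which DFP with strong Wolfe steps accumulates on a circle. Their objective is fitted to one prescribed sequence of inexact steps, and its Hessian is Hölder but not Lipschitz continuous. They also proved that in two variables a locally Lipschitz Hessian excludes failure.

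The runs below have a similar geometry, and the quantity $\sigma^2$ of section 2 is the analogue of their $Q_k$. Here, however, the failure is driven by the multiplier update. This permits exact line searches, polynomial or generic objectives, and open sets of starting data. No claim is made about unconstrained DFP.

Section 2 proves the nonconvergence theorem. Section 3 gives convergence results for BFGS and for quadratic objectives. The example is treated in the appendix.

## 2. DISCUSSION OF NONCONVERGENCE NEAR THE SOLUTION

### 2.1 The algorithm and the perturbation function.

Let $H=B^{-1}$ be the positive definite approximation of $F_{xx}^{-1}$. A subscript $+$ marks the next iteration. The algorithm is

$$
\begin{aligned}
u_+&=h(x),\qquad s_+=-aHF_x(x,u_+),\qquad x_+=x+s_+,\\
y_+&=F_x(x_+,u_+)-F_x(x,u_+),\\
H_+&=H-\frac{Hy_+y_+^TH}{y_+^THy_+}+\frac{s_+s_+^T}{s_+^Ty_+}.
\end{aligned}\tag{A}
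$$

Let $a^*$ be the step length that minimizes $F(\cdot,u_+)$ along the search line. The choice $a=a^*$ gives Glad's algorithm A1 with exact line search, and $a=1$ gives his A2.

Introduce coordinates $(v,z)$ by

$$x=\bar x+A^T(AA^T)^{-1}v+Zz,$$

where the columns of $Z$ are a basis of $\ker A$ chosen so that $f_{zz}(\bar x)=I$. Quasi-Newton steps are invariant under affine changes of variables, so these coordinates may be used throughout. Subscripts $v,z$ on a vector denote its two blocks. If $n=m$, everything involving $z$ is omitted. Now $g=v$ and $h=-f_v$, so that

$$G(x):=F_x(x,h(x))=(cv,\ \omega),\qquad \omega:=f_z(x).$$

Write $Q=F_{xx}$ and $D=f_{zz}$. Neither depends on $u$.

The perturbation function is $p(v)=\min_z f(v,z)$. It is smooth, and at the minimizing point $z=z(v)$,

$$p''(v)=f_{vv}-f_{vz}D^{-1}f_{zv}>0 .$$

For the rest of section 2 let $m=2$. Write $v=|v|\nu$, with $\nu=(\cos\theta,\sin\theta)$ and $\tau=(-\sin\theta,\cos\theta)$. Define

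$$
\alpha_0(v)=\frac{c}{c+\tau^Tp''\tau},\qquad
\gamma_c(v)=\frac{\tau^Tp''\nu}{c+\tau^Tp''\tau},\qquad
\chi_c(r)=\frac1{2\pi}\int_0^{2\pi}\gamma_c(r\nu)\,d\theta .
$$

The functions $\gamma_0,\chi_0$ are obtained by putting $c=0$. Note that $\gamma_c=(1-\alpha_0)\gamma_0$. The runs will follow the closed curves

$$\Gamma(r)=\{(v,z(v)):|v|=r\},$$

which shrink to $\bar x$ as $r\to0$.

Choose $\varepsilon\in(0,\frac14]$ with $2\varepsilon\le\alpha_0(v)\le1-2\varepsilon$ for $0<|v|\le1$, and put $\eta=\varepsilon^4/14$. Choose $r_0\in(0,\frac12]$ with $\|D(v,z(v))-I\|\le\eta/2$ for $|v|\le2r_0$. The step lengths are only required to satisfy

$$\min(1,a^*)\le a\le(1+\varepsilon/2)\max(1,a^*).\tag{S}$$

### 2.2 Analysis of one iteration.

Fix $r\in(0,r_0]$ and $\delta\in(0,\frac14]$. All estimates below refer to a parameter $\sigma\to0$. Their constants may depend on the problem and on $c,r,\delta$, but not on the iteration or the choice of $a$. The sign $\asymp$ means that the ratio of the two sides lies between positive constants.

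A *state* is a quadruple $(x,s,y,H)$ with $s\ne0$, $H>0$ and $Hy=s$. Here $s$ plays the role of the step that led to $x$. With $G,Q,D$ evaluated at $x$, put

$$
S=s^Ty,\quad \rho=-\frac{s^TG}{S},\quad w=G+\rho y,\quad \ell=\tau^Ts_v,\quad
E=\begin{pmatrix}-s_vs_z^T/|s_v|^2\\ I\end{pmatrix}.
$$

Then $s^Tw=0$ and $s^TE=0$. Over an actual step the change in $G$ is $\Delta:=(cs_v,y_z)$. Define $\alpha,\beta\in\mathbb R$ and $e\in\mathbb R^{n-2}$ by

$$\Delta=\alpha y+\beta w+Ee .\tag1$$

More generally, $[\xi]$ denotes the coefficient of $E$ in the expansion of a vector $\xi$ in the basis $(y,w,E)$. The first lemma shows that this is a basis. It does not involve $H$.

**Lemma 1.**
Suppose that

$$r/2\le|v|\le2r,\quad |\omega|\le\sigma^{2\delta},\quad |s|\asymp\sigma,\quad y=Qs+O(\sigma^2),\quad |y_z|\le\sigma^{1+\delta},$$

and that $\rho=O(1)$ and $\ell>0$. Put $R=\sigma^{2\delta}+|y_z|/\sigma$. Then the matrix $W=(y/\sigma,\,w,\,E)$ and its inverse are bounded, $\ell\asymp\sigma$, and

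$$[\xi]=\xi_z+O(R|\xi|),\qquad s_v=\ell\tau+O(\sigma^{1+2\delta}),\tag2$$

$$\alpha=\alpha_0+O(R),\qquad \beta=-\gamma_c\ell/|v|+O(\sigma R),\tag3$$

$$(1-\alpha-\beta\rho)y_z=\beta\omega+e .\tag4$$

If also $e=O(\sigma^{2-\delta})$, then $R=O(\sigma^{2\delta})$ and

$$y_z=-\gamma_0\ell\,\omega/|v|+O(\sigma^{1+3\delta}).\tag5$$

**Proof.**
The $z$-block of $y=Qs+O(\sigma^2)$ gives $s_z=-D^{-1}f_{zv}s_v+O(\sigma R)$. Hence $|s_v|\asymp\sigma$ and $E=O(1)$. Since $w=(cv,0)+O(\sigma^{2\delta})$, the columns of $(w,E)$ are uniformly independent. They lie in $s^\perp$, while the bounded vector $y/\sigma$ has distance $S/(\sigma|s|)\asymp1$ from $s^\perp$. This proves the bounds on $W$, and so $\alpha=O(1)$ and $\beta=O(\sigma)$.

The $z$-block of the expansion of $\xi$ gives the first part of (2), and $s^Tw=0$ gives the second. The $z$-block of (1) is (4), which shows that $e=O(\sigma R)$.

Insert the expression for $s_z$ in $y_v$ and use $z-z(v)=O(|\omega|)$. This gives $y_v=\ell(cI+p'')\tau+O(\sigma R)$. The $v$-block of (1) is therefore

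$$c\ell\tau=\alpha\ell(cI+p'')\tau+\beta c|v|\nu+O(\sigma R).$$

Scalar multiplication by $\tau$ and $\nu$ gives (3).

If $e=O(\sigma^{2-\delta})$, then (4) and $1-\alpha_0\ge2\varepsilon$ give $y_z=O(\sigma^{1+2\delta})$. Thus $R=O(\sigma^{2\delta})$. Substitution of (3) in (4) gives (5), since $2-\delta\ge1+3\delta$. ∎

The matrix $H$ is described by

$$\sigma^2=w^THw,\qquad b=E^THw,\qquad C=E^THE,\qquad X=\rho\sqrt S/\sigma .$$

From now on $\sigma>0$ has this meaning. Since $Hy=s$,

$$W^THW=\begin{pmatrix}S/\sigma^2&0&0\\0&\sigma^2&b^T\\0&b&C\end{pmatrix}.\tag6$$

Let $L>0$ be a Lipschitz constant of $f_{xx}$ on an open ball containing the compact set $\{|v|\le2r,\ |\omega|\le1\}$. Consider the following conditions on a state.

(a) $|s|^2\le\sigma$, $\ |y-Qs|\le L|s|^2$, $\ \ell>0$, $\ |y_z|\le\sigma^{1+\delta}$.

(b) $\varepsilon\le X\le\varepsilon^{-2}$, $\ \frac23(1-\alpha_0)\le\rho\le2\varepsilon^{-2}$.

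(c) $|e|+2|b-e|\le\sigma^{1-\delta}\sqrt S$.

(d) $r/2\le|v|\le2r$, $\ |\omega|\le\sigma^{2\delta}$, $\ \|C-I\|\le\eta$.

**Lemma 2.**
Let a state satisfy (a)-(d) with $\sigma$ sufficiently small, and let $a$ satisfy (S). Then the next state satisfies (a)-(c). Moreover there is a number $\vartheta\asymp\sigma$ such that

$$
\begin{aligned}
\theta_+-\theta&=\vartheta+O(\sigma^{1+2\delta}), & |v_+|-|v|&=O(\sigma^{1+2\delta}),\\
\omega_+&=(1-\gamma_0\vartheta)\omega+O(\sigma^{1+3\delta}), & C_+-C&=O(\sigma^{1+\delta}),\\
\sigma_+/\sigma&=1-\gamma_c\vartheta+O(\sigma^{1+2\delta}).
\end{aligned}\tag7
$$

**Proof.**
The conditions give $|s|\asymp\sqrt S\asymp\sigma$, $\ \|D-I\|\le\eta$ and $b,e=O(\sigma^{2-\delta})$. All of Lemma 1 therefore applies.

*1) The step.* Put $q=Hw$. Then $W^Tq=(0,\sigma^2,b)$, while $W^T$ maps the vector $(0,b)$ to $(0,0,b)+O(\sigma^2)$. Hence

$$q=(0,b)+O(\sigma^2).$$

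The search direction is $d=-HG=\rho s-q$. It satisfies

$$-G^Td=\sigma^2(1+X^2),\qquad d^TQd=\sigma^2X^2(1+o(1)).$$

Consequently $a^*=1+X^{-2}+o(1)>1$. Thus $a\ge1$, and $t:=a\rho$ is bounded and at least $\varepsilon$. Also

$$s_+=ts-aq=ts+O(\sigma^{2-\delta}).$$

Put $y'=y_+-ty$ and $\Delta'=\Delta_+-t\Delta$. Since $y'=-aQq+O(\sigma^2)$, both vectors are $O(\sigma^{2-\delta})$. They have the same $z$-block, so (2) gives

$$[y']=-aDb+O(\sigma^2),\qquad[\Delta']=-aDb+O(\sigma^2).\tag8$$

Take $\vartheta=t\ell/|v|$. The estimates for $\theta$, $|v|$ and $\omega$ in (7) now follow from (2), (5) and $\omega_+-\omega=(y_+)_z$.

Next, $S_+=t^2S(1+o(1))$ and $s_+^T\Delta_+=(\alpha_0+o(1))S_+$. Since $G_+=G+\Delta_+$,

$$\rho_+=a^*/a-\alpha_0+o(1).\tag9$$

In particular $w_+=w+O(\sigma)$.

*2) The new vector $e$.* The matrix $(y_+/(t\sigma),w_+,E_+)$ equals $W+O(\sigma^{1-\delta})$. Furthermore

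$$\Delta_+-\alpha y_+-t\beta w_+=tEe+\Delta'-\alpha y'+O(\sigma^2).$$

The right side is $O(\sigma^{2-\delta})$, so its coefficients in the old and new bases differ by $O(\sigma^2)$. By (8) and (3),

$$e_+=te-a(1-\alpha_0)Db+O(\sigma^2).\tag{10}$$

*3) The new matrix.* Put $N=H-ss^T/S$. Then $N\ge0$, $Ny=0$ and $Nw=q$, and $N=O(1)$ by (6). For any vector $\xi$ let

$$\xi^\circ=\xi-y_+\frac{s^T\xi}{s^Ty_+},$$

so that $H\xi^\circ=N\xi^\circ$. The sum of the first two terms of the DFP formula annihilates $y_+$. Hence, for $\xi_1,\xi_2\in s_+^\perp$,

$$\xi_1^TH_+\xi_2=\xi_1^{\circ T}N\xi_2^\circ-\frac{(\xi_1^{\circ T}Ny')(\xi_2^{\circ T}Ny')}{y_+^THy_+}.\tag{11}$$

The denominator is at least $(s^Ty_+)^2/S\asymp\sigma^2$. The identity will be applied to $w_+$ and the columns of $E_+$. Let $\equiv$ denote equality modulo multiples of $y$.

The condition $s^Tw_+^\circ=0$ gives

$$w_+^\circ=G+\Delta_++\big(1/a-\alpha+O(\sigma^{1-\delta})\big)y_+ .$$

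Now $G\equiv w$, $\ y_+\equiv y'$ and $\Delta_+\equiv t\beta w+tEe+\Delta'$. By (8) and (10),

$$w_+^\circ\equiv\big(1+t\beta+O(\sigma^{2-\delta})\big)w+E\zeta,\qquad \zeta=e_+-Db+O(\sigma^2).\tag{12}$$

In particular $\zeta$ and $Nw_+^\circ$ are $O(\sigma^{2-\delta})$.

Since $s^TE_+=s^T(E_+-E)=O(\sigma^{2-\delta})$,

$$E_+^\circ-E=O(\sigma^{1-\delta}),\qquad E_+^\circ\equiv E_++O(\sigma^{2-2\delta}).$$

The matrix $E_+-E$ has zero $z$-block, so (2) gives $[E_+-E]=O(\sigma^{1+\delta})$. Together with $Ny=0$ and $Nw=O(\sigma^{2-\delta})$, this shows that

$$N(E_+^\circ-E)=O(\sigma^{1+\delta}).\tag{13}$$

For the pairs $(w_+,w_+)$, $(E_+,w_+)$ and $(E_+,E_+)$, the last term of (11) is $O(\sigma^{6-4\delta})$, $O(\sigma^{4-3\delta})$ and $O(\sigma^{2-2\delta})$ respectively. Thus (12) and (13) give

$$
\begin{aligned}
\sigma_+^2&=\sigma^2\big(1+2t\beta+O(\sigma^{2-2\delta})\big),\\
b_+&=b+C(e_+-Db)+O(\sigma^2),\\
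C_+&=C+O(\sigma^{1+\delta}).
\end{aligned}\tag{14}
$$

By (3) this completes (7). Condition (a) follows for the new state, because $\ell_+=t\ell+o(\sigma)$ and $(y_+)_z=O(\sigma^{1+2\delta})$.

*4) Condition (b).* By (9) and (S),

$$\tfrac34(1-\alpha_0)-o(1)\le\rho_+\le1+\varepsilon^{-2}+o(1),$$

and $\alpha_0(v_+)=\alpha_0(v)+o(1)$. Further,

$$X_+=aX\rho_++o(1)=X+X^{-1}-a\alpha_0X+o(1).$$

The upper bound on $a$ gives

$$X_+\ge\tfrac32\varepsilon(X+X^{-1})-o(1)\ge3\varepsilon-o(1).$$

The bound $a\ge1$ gives $X_+\le(1-2\varepsilon)X+X^{-1}+o(1)$. The function $(1-2\varepsilon)X+X^{-1}$ is convex and strictly less than $\varepsilon^{-2}$ at both ends of $[\varepsilon,\varepsilon^{-2}]$. Thus (b) is preserved.

*5) Condition (c).* Put $M=|e|+2|b-e|$ and $\phi=(1-\alpha_0)/\rho$. Then $|b|\le M$ and $\varepsilon^3\le\phi\le\frac32$. By (10),

$$
\begin{aligned}
|e_+|/t&\le|1-\phi||e|+\phi|b-e|+\phi\eta|b|+O(\sigma^2)\\
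&\le(1-\varepsilon^3+\tfrac32\eta)M+O(\sigma^2).
\end{aligned}
$$

By (14),

$$b_+-e_+=(I-CD)b+(C-I)e_++O(\sigma^2).$$

Since $\|I-CD\|\le3\eta$ and $t\ge\varepsilon$, it follows that $|b_+-e_+|/t\le(3\eta/\varepsilon+\eta)M+O(\sigma^2)$. Hence

$$M_+/t\le(1-\varepsilon^3+7\eta/\varepsilon)M+O(\sigma^2)=(1-\varepsilon^3/2)M+O(\sigma^2).$$

The right side of (c) is of order $\sigma^{2-\delta}$ and is multiplied by $t(1+o(1))$ in one iteration. So (c) is preserved. ∎

### 2.3 Runs that circle forever.

By (7), one turn around $\Gamma(r)$ multiplies $\sigma$ by approximately $\exp(-2\pi\chi_c(r))$. Reversing the direction of travel changes the sign of the exponent. The next proof shows that, in the contracting direction, the steps shrink too quickly for the iterates to leave a neighbourhood of the curve.

Call a run *circling* if

- its set of accumulation points is $\Gamma(r')$ for some $r'>0$, and
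- $|s^{(k)}|\asymp1/k$ and $\|B^{(k)}\|\asymp k^2$ as $k\to\infty$.

**Theorem 1.**
Let $m=2$, $n\ge2$, $c>0$ and $0<r\le r_0$. Suppose that $\chi_c(r)\ne0$.

(i) If $n=2$ or $\chi_c(r)\chi_0(r)>0$, there is a nonempty open set of pairs $(x^{(0)},H^{(0)})$, $H^{(0)}>0$, from which every run of (A) satisfying (S) is circling.

(ii) In all cases, let $a=a(x,H)$ be a rule that satisfies (S) and is continuous for $x\ne\bar x$, for instance $a=1$ or $a=a^*$. Then (A) has a circling run with this rule.

In both statements the runs can be kept in any prescribed neighbourhood of $\Gamma(r)$.

**Proof.**
Replacing $g_2$ by $-g_2$ leaves the iterates unchanged and reverses the signs of $\chi_c$ and $\chi_0$. So assume $\chi_c(r)>0$, and put $K=\chi_0-2\delta\chi_c$. Choose $\delta$ as follows.

- For (i) with $n>2$, take $\delta$ so small that $K(r)>0$.
- For (ii) with $n>2$, take $\delta\in(\frac15,\frac14]$ with $K(r)\ne0$.
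- For $n=2$, take $\delta=\frac14$ and omit all mention of $K$ and $\Omega$ below.

Let $\mathcal I\subset[r/2,2r]$ be a compact interval, with $r$ in its interior, on which $\chi_c$ and $K$ do not vanish.

*1) Averaging.* On the annulus $r/4\le|v|\le4r$ choose smooth functions $\Psi_c,\Psi_0$ with

$$\partial_\theta\Psi_c=\gamma_c-\chi_c(|v|),\qquad \partial_\theta\Psi_0=\gamma_0-\chi_0(|v|),\qquad \Psi_0\ge2\delta\Psi_c .$$

They exist because the right sides have mean zero on every circle, and a constant may be added to $\Psi_0$. Put

$$\tilde\sigma=\sigma\exp\Psi_c(v),\qquad \Omega=\tilde\sigma^{-2\delta}\exp(\Psi_0(v))\,\omega .$$

Then $|\Omega|\le1$ implies $|\omega|\le\sigma^{2\delta}$. Under the hypotheses of Lemma 2, (7) becomes

$$\tilde\sigma_+/\tilde\sigma=1-\chi_c(|v|)\vartheta+O(\sigma^{1+2\delta}),\tag{15}$$

$$\Omega_+=\big(1-K(|v|)\vartheta\big)\Omega+O(\sigma^{1+\delta}).\tag{16}$$

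*2) Starting states.* Fix a small $\sigma=\sigma^{(0)}$. Given $\Omega$ with $|\Omega|\le1$, take $v=(r,0)$. This determines $\omega$, and hence $z$. Put $\ell=\sigma/(c+\tau^Tp''\tau)^{1/2}$ and solve the $n$ linear equations

$$\tau^Ts_v=\ell,\qquad (Qs)_z=-\gamma_0\ell\omega/r,\qquad G^Ts=-\sigma^2 .$$

They are nonsingular at $\omega=0$, and so uniformly nonsingular for small $\sigma$. Take $y=Qs$. Then $S=\sigma^2(1+o(1))$ and $\rho=1+o(1)$, and Lemma 1 applies with $R=O(\sigma^{2\delta})$.

Define $H$ by (6) with $b=0$ and $C=I$. It is positive definite, and $Hy=s$ because $W^THy=W^Ts$. Also $X=1+o(1)$. From (3), (4) and $\gamma_c=(1-\alpha_0)\gamma_0$,

$$e=O(\sigma^{1+2\delta}|\omega|).$$

Conditions (a)-(d) therefore hold strictly if $\Omega=0$. If $\delta>\frac15$ they hold for all $|\Omega|\le1$, since then $1+4\delta>2-\delta$. The state depends continuously on $\Omega$. The vectors $s,y$ are auxiliary, since the algorithm uses only $x$ and $H$.

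*3) Continuation.* Consider any starting state satisfying (a)-(d), with $\sigma^{(0)}$ small and with $|v|-r$ and $C-I$ of norm at most $\sigma^{(0)}$. Suppose that $|\Omega|\le1$, $|v|\in\mathcal I$ and the hypotheses of Lemma 2 hold before iteration $k$. By (15), $1/\tilde\sigma$ increases at each iteration by an amount between two positive constants. Hence

$$\sigma^{(j)}\asymp\frac1{j+1/\sigma^{(0)}}\quad(j\le k),\qquad \sum_{j\le k}(\sigma^{(j)})^{1+\delta}=O\big((\sigma^{(0)})^\delta\big).\tag{17}$$

By (7), the total variation of $|v|$ and $C$ is $O((\sigma^{(0)})^\delta)$. If $\sigma^{(0)}$ is small enough, all the conditions are therefore passed on to iteration $k$, provided that $|\Omega^{(k)}|\le1$.

Suppose that $|\Omega^{(k)}|\le1$ for all $k$. Then $|v^{(k)}|$ converges to some $r'=r+O((\sigma^{(0)})^\delta)$, and $\omega^{(k)}\to0$. The increments of $\theta$ are positive, tend to zero and have an infinite sum. So the accumulation set is $\Gamma(r')$. Since $b=o(\sigma)$, (6) shows that the least eigenvalue of $H$ is of order $\sigma^2$. By (17) the run is circling. Its greatest distance from $\Gamma(r)$ tends to zero with $\sigma^{(0)}$.

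*4) The case $K>0$ or $n=2$.* If $K>0$ and $|\Omega|\le1$, then (16) gives $|\Omega_+|\le1-K\vartheta+o(\vartheta)\le1$. If $n=2$ there is no $\Omega$ to control.

Take the starting state $(x,s,y,H)$ with $\Omega=0$. For every $(x',H')$ near $(x,H)$, the state $(x',H'y,y,H')$ satisfies the requirements of 3) by continuity. This proves (i), and also (ii) in this case.

*5) The case $K<0$.* Use the starting states of 2), parametrized by the closed unit ball. Suppose that every resulting sequence $\Omega^{(k)}$ leaves the ball. Join its successive points by segments. Up to the first exit these have length $O(\sigma^{(0)})$, and by (16),

$$\Omega^T(\Omega_+-\Omega)>0\qquad\text{when }\tfrac12\le|\Omega|\le1 .$$

The polygon thus crosses the unit sphere strictly outwards where it first meets it. Since the step rule is continuous, this meeting point depends continuously on $\Omega^{(0)}$. It equals $\Omega^{(0)}$ when $|\Omega^{(0)}|=1$. This is a continuous retraction of a ball onto its boundary, which is impossible. Some run therefore has $|\Omega^{(k)}|\le1$ for all $k$, and 3) applies. ∎

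**Corollary.**
Fix $\bar x$, $c>0$ and $A$ with $m=2$. There is a real analytic function $J_c$ of the second, third and fourth derivatives of $f$ at $\bar x$, not identically zero, with the following property. If $J_c\ne0$, every neighbourhood of $\bar x$ contains a circling run of (A) with unit steps, and one with exact line searches.

Thus failure occurs for an open dense set, of full measure, of values of these derivatives with $f_{xx}(\bar x)>0$. This is the meaning of "generic" here.

**Proof.**
Regard $\nu,\tau$ as functions of $\theta$ and evaluate $p''$ at $r\nu$, for real $r$. Then $\chi_c$ is smooth, and the substitution $\theta\to\theta+\pi$ shows that it is even. At $r=0$ the integrand is $-\frac12\partial_\theta\log(c+\tau^Tp''(0)\tau)$, which has mean zero. Hence

$$\chi_c(r)=J_cr^2+O(r^4).$$

Differentiation under the integral shows that $J_c$ is analytic in the derivatives of $p$ at $0$ of orders two to four. By implicit differentiation these are analytic in the corresponding derivatives of $f$, on the connected set where $f_{xx}(\bar x)>0$. The appendix gives a problem with $J_c>0$. If $J_c\ne0$, Theorem 1 applies for all small $r$. ∎

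## 3. DISCUSSION OF TWO GLOBALLY CONVERGENT CASES

In this section $m$ is arbitrary, and a run that reaches $\bar x$ is stopped.

The first result shows that the matrix update matters even with exact line searches. It uses the trace and determinant argument of Powell (1976). Arguments of this type were applied to perturbed gradients by Xie, Byrd and Nocedal (2020).

**Theorem 2.**
Suppose that $\mu I\le f_{xx}\le\Lambda I$ in the original coordinates. Put $\kappa=\Lambda/\mu$, let $\lambda$ be the least eigenvalue of $AA^T$, and let $c\ge16\kappa^4\Lambda/\lambda$. If the DFP formula in (A) is replaced by the BFGS formula and $a=a^*$, then $x^{(k)}\to\bar x$ R-linearly for every $x^{(0)}$ and every $H^{(0)}>0$.

**Proof.**
Put $\Phi(x)=F(x,\bar u)-F(\bar x,\bar u)$. Then $G=\Phi_x+\xi$ with $\xi=A^T(h(x)-\bar u)$, and

$$\xi^T(\mu I+cA^TA)^{-1}\xi\le\frac{|h(x)-\bar u|^2}{c}\le\frac{2\Lambda^2\Phi}{c\lambda\mu}\le\frac{\Phi}{8\kappa^3}.$$

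Change coordinates so that $\mu I+cA^TA$ becomes $I$. Then $I\le F_{xx}\le\kappa I$ and $|\xi|^2\le\Phi/(8\kappa^3)$. Since $|\Phi_x|^2\ge2\Phi$, it follows that $|G|\ge\frac34\sqrt{2\Phi}$.

Write $s,y$ for $s_+,y_+$, and let $\psi$ be the angle between $s$ and $-G$. The exact line search gives $\kappa|s|^2\ge s^Ty=|G||s|\cos\psi$. It also reduces $F(\cdot,u_+)$ by at least $|s|^2/2$. Hence

$$\Phi_+\le\Phi-\tfrac12|s|^2+|\xi||s|\le\Phi-\tfrac14|s|^2+|\xi|^2\le\Big(1+\frac1{8\kappa^3}-\frac{9\cos^2\psi}{32\kappa^2}\Big)\Phi .\tag{18}$$

With $U=|Bs|^2/s^TBs$, the BFGS formula gives

$$\operatorname{tr}B_+\le\operatorname{tr}B+\kappa-U,\qquad \cos^2\psi=\frac{s^TBs}{|s|^2U}\ge\frac{s^TBs}{s^Ty\,U}=\frac{\det B}{U\det B_+}.$$

Both $\operatorname{tr}B^{(k)}$ and $\sum_{j<k}U^{(j)}$ are therefore at most $\operatorname{tr}B^{(0)}+k\kappa$. In particular $\det B^{(k)}=O(k^n)$. Two applications of the arithmetic-geometric mean inequality give

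$$\liminf_{k\to\infty}\frac1k\sum_{j<k}\cos^2\psi^{(j)}\ge\frac1\kappa .$$

By (18), $\limsup\Phi(x^{(k)})^{1/k}\le\exp(-5/(32\kappa^3))<1$. ∎

The second result shows that some exceptional set is necessary in the corollary. Its proof uses the Frobenius norm estimate of Dennis and Moré (1974).

**Theorem 3.**
If $f$ is quadratic, $c>0$, and each $a$ lies between $1$ and $a^*$, then (A) converges to $\bar x$ for every $x^{(0)}$ and every $H^{(0)}>0$.

**Proof.**
In coordinates where $Q=I$, the DFP formula reads $B_+-I=\Pi(B-I)\Pi$, with $\Pi$ the orthogonal projection on $s_+^\perp$. Thus

$$\|B_+-I\|_F^2\le\|B-I\|_F^2-|(B-I)s_+|^2/|s_+|^2 .$$

It follows that $(B-Q)s_+=o(|s_+|)$ as $k\to\infty$. Hence $a^*=s_+^TBs_+/s_+^TQs_+\to1$, and $s_+=-Q^{-1}G+o(|G|)$.

In the coordinates $(v,z)$ this says that

$$x_+=Tx+o(|x|),\qquad Tx=Q^{-1}\big((f_{xx}x)_v,\,0\big).$$

The nonzero eigenvalues of $T$ are those of $I-c(Q^{-1})_{vv}=I-c(cI+p'')^{-1}$, and these lie in $(0,1)$. In a suitable norm the error therefore eventually decreases by a fixed factor at each iteration. ∎

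## 4. CONCLUSIONS

For a generic smooth, uniformly convex problem with two linear constraints, the condition on the starting matrix in Glad's local theorem cannot simply be dropped. No fixed penalty parameter and no neighbourhood of the solution gives convergence for all positive definite starting matrices, even with exact line searches. On such problems with bounded Hessian and large $c$, BFGS with exact line searches always converges. Two methods that coincide for fixed multipliers thus differ in whether they converge at all once the multipliers are updated.

The acceptance test in Glad's safeguarded algorithm excludes the circling runs. It demands a fixed relative reduction of the Kuhn-Tucker residual, whereas $|g|$ has a positive limit on these runs.

The starting matrices constructed here are ill conditioned, and no estimate is given of how often such matrices arise in computation. The case of one constraint, generic behaviour for $m>2$, and Glad's Newton-type multiplier formula (II) are not treated.

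## 5. REFERENCES

Dennis, J.E. and Moré, J.J. (1974)
A Characterization of Superlinear Convergence and Its Application to Quasi-Newton Methods. Math. Comp., vol. 28, pp 549-560.

Dixon, L.C.W. (1972)
Quasi-Newton Algorithms Generate Identical Points. Math. Programming, vol. 2, pp 383-387.

Fontecilla, R., Steihaug, T. and Tapia, R.A. (1987)
A Convergence Theory for a Class of Quasi-Newton Methods for Constrained Optimization. SIAM J. Numer. Anal., vol. 24, pp 1133-1151.

Glad, T. (1975)
Algorithms for Nonlinear Minimization with Equality and Inequality Constraints Based on Lagrange Multipliers. Report 7503, Lund Institute of Technology, Department of Automatic Control.

Glad, T. (1979)
Properties of Updating Methods for the Multipliers in Augmented Lagrangians. J. Opt. Theory Appl., vol. 28, pp 135-156.

Liu, B., Wang, Z., Wen, Z., Yuan, Y. and Zhang, L. (2026)
On the Nonconvergence of the DFP Method. arXiv:2608.21708.

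Powell, M.J.D. (1971)
On the Convergence of the Variable Metric Algorithm. J. Inst. Math. Appl., vol. 7, pp 21-36.

Powell, M.J.D. (1976)
Some Global Convergence Properties of a Variable Metric Algorithm for Minimization without Exact Line Searches. SIAM-AMS Proceedings, vol. 9, pp 53-72.

Powell, M.J.D. (1986)
How Bad Are the BFGS and DFP Methods When the Objective Function Is Quadratic? Math. Programming, vol. 34, pp 34-47.

Tapia, R.A. (1977)
Diagonalized Multiplier Methods and Quasi-Newton Methods for Constrained Optimization. J. Opt. Theory Appl., vol. 22, pp 135-194.

Xie, Y., Byrd, R.H. and Nocedal, J. (2020)
Analysis of the BFGS Method with Errors. SIAM J. Optim., vol. 30, pp 182-209.

## 6. APPENDIX

An example with an open set of nonconvergent runs for every $c>0$:

minimize $f(x)=2x_1^2+x_2^2+(x_1+x_2)^4+\sum_{j=3}^nx_j^2$
under the constraints $x_1=x_2=0$.

Here $f_{xx}\ge2I$ and $p(v)=2v_1^2+v_2^2+(v_1+v_2)^4$. At $v=r\nu$,

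$$
\begin{aligned}
\tau^Tp''\tau&=3-\cos2\theta+12r^2\cos^22\theta,\\
\tau^Tp''\nu&=-\sin2\theta+12r^2(1+\sin2\theta)\cos2\theta .
\end{aligned}
$$

The terms odd in $\theta$ integrate to zero. Averaging the remaining integrand at $\theta$ and $\theta+\pi/2$ gives

$$\chi_c(r)=\frac{6r^2}{\pi}\int_0^{2\pi}\frac{\cos^22\theta\;d\theta}{(c+3+12r^2\cos^22\theta)^2-\cos^22\theta}.$$

This is positive for all $c\ge0$ and $r>0$, and $J_c>0$. By Theorem 1(i), every neighbourhood of the solution contains circling runs from an open set of pairs $(x^{(0)},H^{(0)})$. The same open set serves for unit steps, exact line searches and all other steps satisfying (S).

If the quartic term is multiplied by a cutoff $\varphi(x/\varrho)$, where $\varphi$ is smooth, compactly supported and equal to $1$ near $0$, and $\varrho$ is small, then $f$ is uniformly convex with bounded Hessian. The circling runs near the solution are unchanged. For large $c$, Theorems 1(i) and 2 then apply to the same problem.
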